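# Design of Fourier Experiments for Convex Regions of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the shape of a region of interest determines the number of noisy Fourier measurements needed to estimate the intensity of a bounded, high-resolution image over that region. For every planar convex region we find the minimax error over all sequential designs and estimators, up to constants that do not depend on the shape. It is an integral over the floating bodies of the region, and a random design computed by a linear program attains it. With $n$ measurements, the error is of order $n^{-1/3}$ times the affine perimeter for a curved region, and $r\log^2 n/\sqrt n$ for a polygon with $r$ vertices. For rectangles we find the exact asymptotic error and show that the $c$-optimal design has efficiency at most one half.

*MSC2020:* Primary 62K05; secondary 62C20, 42B10, 52A10.

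## 1. Introduction

In magnetic resonance imaging (MRI), the experimenter chooses which Fourier coefficients of an image to measure. When only the intensity over one region matters, the measurements can be concentrated on the frequencies that are informative about that region. Methods of this kind go back at least to Hu et al. (1988) and von Kienlin and Mejia (1991).

Eftekhari, Banerjee and Ritov (2020) treat this task as a $c$-optimal design problem in a high-dimensional linear model. They take a rectangular region, sample cosine coefficients according to the design of Elfving (1952), and report a standard error about twenty times smaller than under uniform sampling. Regions of clinical interest are seldom rectangles. This raises the question studied here: *which shapes are cheap to measure, and what property of a shape sets its cost?*

For a fixed Gaussian experiment and a convex parameter set, Donoho (1994) reduces estimation of a linear functional to a modulus of continuity. When frequencies can be chosen and the image is bounded, the corresponding quantity for a region $K$ is
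$$
\inf_g\ \big\{\|\mathbf 1_K-g\|_{L^1}+t\,\|\hat g\|_{L^1}\big\}. \tag{1}
$$
The work lies in evaluating it.

Much is known about $\hat{\mathbf 1}_K$ itself. Podkorytov (1991) bounded it pointwise by chords of $K$. Matching lower bounds hold for radial $L^2$ averages; see Brandolini and Travaglini (2021, Lemma 22), who credit the first proof to Podkorytov. Lebesgue constants grow like a squared logarithm for polygons and like a power for curved sets (Liflyand, 2006). These results do not determine (1). A lower bound for (1) requires a function that correlates with $\mathbf 1_K$ and is uniformly small in space and in frequency at the same time.

Our geometric tools are the regions of Macbeath (1952) and the cap coverings of Bárány and Larman (1988). Bampouras and Perfekt (2026) use related decompositions to prove weighted Fourier inequalities on convex domains.

### 1.1. Contributions

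1. We determine the minimax error for every convex region and every sparsity level, with no regularity assumption on the boundary (Theorem 1). To our knowledge, the rate over all designs was not previously known even for a disc.
2. We construct a least favourable perturbation for an arbitrary convex region (Proposition 2). The main step, Lemma 3, shows that caps of equal area can accumulate around a point only where the region resembles a corner over many scales.
3. For rectangles we find the exact asymptotic minimax error and the exact efficiency of the $c$-optimal design (Theorem 2).

### 1.2. Notation and Definitions

We write $|A|$ for area, $B$ for the unit disc, and $\hat f(\xi)=\int f(z)e^{-i\langle\xi,z\rangle}dz$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends at most on the margin $\mu$ in (3). If $a\lesssim b\lesssim a$ we write $a\asymp b$.

A *cap* of a convex body $K\subset\mathbb R^2$ is its intersection with a closed half-plane. Its *height* is its extent perpendicular to the bounding line. For $z\in K$, let $v(z)$ be the least area of a cap containing $z$. The set $\{v\ge\tau\}$ is a *floating body* of $K$, and $W(\tau)=|\{z\in K:v(z)\le\tau\}|$ is the area of the *wet part*. Our rate is
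$$
\Psi(t)=\int_K\min\Big\{1,\frac t{v(z)}\Big\}\,dz=t\int_t^\infty\frac{W(\tau)}{\tau^2}\,d\tau. \tag{2}
$$
Note that $\Psi(t)\ge t$ for $t\le|K|$.

### 1.3. Problem Formulation

Divide $\Omega=[0,1]^2$ into $p=m^2$ square pixels $Q_j$ with centres $z_j$. The image belongs to
$$
\mathcal B_s=\{\beta\in[0,1]^p:\|\beta\|_0\le s\},\qquad 1\le s\le p.
$$
Let $\varphi_0=1$ and $\varphi_l(u)=\sqrt2\cos(\pi lu)$ for $l\ge1$. The experimental domain is the discrete cosine basis
$$
x_k=\big(\varphi_{k_1}(z_{j1})\varphi_{k_2}(z_{j2})\big)_{j=1}^p,\qquad k\in\{0,\dots,m-1\}^2.
$$
These vectors are orthogonal, with $\|x_k\|_2^2=p$ and $\|x_k\|_\infty\le2$. We observe
$$
Y_i=\theta_{k_i}(\beta)+\sigma\varepsilon_i,\qquad \theta_k(\beta)=p^{-1}\langle x_k,\beta\rangle,\qquad i=1,\dots,n,
$$
with independent standard normal errors. The factor $p^{-1}$ makes $\theta_k$ a Riemann sum, so refining the grid does not change the quality of a measurement. Throughout, $t=\sigma/\sqrt n$ unless it is introduced as a free parameter.

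The region of interest is a convex body $K$ such that, for some $\mu\in(0,1]$,
$$
K+\mu(K-K)\subset\Omega. \tag{3}
$$
Every convex body in the interior of $\Omega$ satisfies this. The target is the total intensity $\gamma=\langle c,\beta\rangle$, where $c_j=|K\cap Q_j|$. The average intensity is $\gamma/|K|$. We study
$$
\mathcal R=\inf\ \sup_{\beta\in\mathcal B_s}\big(\mathbf E_\beta(\hat\gamma-\gamma)^2\big)^{1/2}.
$$
The infimum is over all estimators and all designs. The choice of $k_i$ may be randomized and may depend on earlier responses.

### 1.4. The $c$-optimal design

For $b\in\mathbb R^p$ put $c(b)=p^{-1}\sum_kb_kx_k$. The equation $c(b)=c$ has the unique solution $b_k^\circ=\langle c,x_k\rangle$. By Elfving's theorem, the $c$-optimal design has weights $|b^\circ_k|/\|b^\circ\|_1$ and nominal standard error $t\|b^\circ\|_1$. This design reproduces the boundary of $K$ at pixel resolution, whatever the noise level.

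## 2. Minimax Estimation of Regional Intensity

Since the image is bounded, replacing $c$ by $c(b)$ causes a bias of at most $\|c-c(b)\|_1$. We therefore solve the linear program
$$
\mathbf P:\qquad\min_{b\in\mathbb R^p}\ t\|b\|_1+\|c-c(b)\|_1.
$$
Given a solution $b$, draw $k_1,\dots,k_n$ independently with probabilities $|b_k|/\|b\|_1$ and set
$$
\hat\gamma=\frac{\|b\|_1}n\sum_{i=1}^n\operatorname{sign}(b_{k_i})\,Y_i. \tag{4}
$$
If $b=0$, set $\hat\gamma=0$.

**Theorem 1.** *There is a constant $C_0=C_0(\mu)$ with the following property. Suppose that $K$ satisfies (3), that $t\le|K|/2$, and that $p\ge C_0n/\sigma^2$. Then for all $1\le s\le p$,*
$$
\min\Big\{\frac sp,\ \Psi(t)\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{\frac sp,\ \Psi(t)+\frac{s|K|}{p\,\sigma\sqrt n}\Big\}.
$$
*In particular, if $\sigma^2\ge s|K|/p$, then $\mathcal R\asymp\min\{s/p,\Psi(\sigma/\sqrt n)\}$. The upper bound is attained by (4) or by $\hat\gamma=0$. The lower bound holds even for images with values in $\{0,1\}$.*

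**Discussion.**

1. For fixed $\sigma$, the condition on $p$ says that the model is high-dimensional. The last term in the upper bound is then $O(n^{-1/2})$, which is $o(\Psi(t))$ by Theorem 3(a).
2. Some margin is necessary. If $K=\Omega$, the zero frequency measures $\gamma$ directly.
3. For fixed $\sigma$, sequential designs gain at most a constant factor. The same is true of sparsity, until the image is so sparse that $\hat\gamma=0$ is rate optimal.

Let $\operatorname{as}(K)$ be the affine perimeter of $K$, the integral over $\partial K$ of the cube root of the almost everywhere defined curvature.

**Corollary 1.** *Fix $K$ and $\sigma$. Let $n\to\infty$ with $p\ge C_0n/\sigma^2$ and $s/p\ge\Psi(t)$.*

- *(Curved regions) For every $K$,*
$$
\operatorname{as}(K)\lesssim\liminf\,(n/\sigma^2)^{1/3}\mathcal R\le\limsup\,(n/\sigma^2)^{1/3}\mathcal R\lesssim\operatorname{as}(K).
$$
- *(Polygons) If $K$ is a polygon with $r$ vertices, then eventually $\mathcal R\asymp r\sigma\log^2n/\sqrt n$.*
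- *(No parametric rate) For every $K$, eventually $\mathcal R\gtrsim\sigma\log^2n/\sqrt n$.*

**Example 1.** Let $K$ be a fixed disc. Caps of area $\tau$ have height of order $\tau^{2/3}$, so Proposition 2 applies with parameter $\tau$ of order $m^{-3/2}$. Since $\langle c,h\rangle\le\|b^\circ\|_1\max_k|\theta_k(h)|$, it shows that $\|b^\circ\|_1$ is at least of order $p^{1/4}$, as for the classical Lebesgue constant. The nominal $c$-optimal standard error is thus at least of order $p^{1/4}/\sqrt n$. This is $n^{-1/4}$ when $p\asymp n$, and it does not tend to zero when $p\ge n^2$. The minimax error is of order $n^{-1/3}$ in both cases.

## 3. Application

We return to rectangular regions, for which the constants can be found exactly.

**Theorem 2.** *Fix $\sigma$ and an axis-parallel rectangle $K$ with rational corners in the interior of $\Omega$. Let $n\to\infty$ with $s=p\ge n$ and $\log p=O(\log n)$, along grids for which $K$ is a union of pixels. Put*
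$$
\kappa_n=\frac12\Big(\frac{\log n}{\log p}\Big)^2.
$$
*Then $\mathcal R\sim\kappa_n\,t\|b^\circ\|_1$. If the frequencies are drawn independently from the $c$-optimal design, the minimax error over all estimators is asymptotic to $\kappa_n^{-1/2}\mathcal R$.*

An asymptotically minimax design keeps the $c$-optimal weights on a hyperbolic cross, roughly $k_1k_2\le\sqrt n$, and discards the others. When $p\asymp n$, it halves the nominal $c$-optimal standard error. The $c$-optimal design spends half of its measurements outside this cross.

## 4. Discussion and Future Work

The cost of measuring a convex region is governed by its floating bodies. For a fixed margin, it is invariant up to constants under area-preserving affine maps, although the pixel grid and the cosine basis are not.

Our theorems concern experiments limited by noise rather than by resolution. The simulation of Eftekhari, Banerjee and Ritov corresponds to $\sigma=1/p$ and lies outside their range. At such noise levels sparse recovery can matter, and we have not determined the rate.

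We also leave open whether (2) gives the rate for every convex body in three dimensions. The essentially planar step is Lemma 3. A circular cone shows the difficulty, because all thin caps along its generators contain the apex.

## 5. Proofs

We use three classical facts about planar convex bodies. A symmetric body lies between its John ellipse $\mathcal E$ and $\sqrt2\mathcal E$. Every body $C$ satisfies $4|C|\le|C-C|\le6|C|$. The inradius is at least one third of the minimal width. We also use the following results.

**Theorem 3.** *Let $K$ be a planar convex body.*

*(a) (Bárány and Larman, 1988; Bárány, 2008.) For $0<\tau\le|K|/2$, with absolute constants,*
$$
\tau\log(|K|/\tau)\lesssim W(\tau)\lesssim|K|^{1/3}\tau^{2/3}.
$$

*(b) (Schütt and Werner, 1990.) As $\tau\to0$, $\tau^{-2/3}W(\tau)\to\frac12(3/2)^{2/3}\operatorname{as}(K)$.*

*(c) (Schütt, 1991.) For a polygon with $r$ vertices, $W(\tau)\sim\frac r2\tau\log(1/\tau)$ as $\tau\to0$.*

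By (2), these give respectively
$$
t\log^2\frac{|K|}t\lesssim\Psi(t)\lesssim|K|^{1/3}t^{2/3},\qquad \frac{\Psi(t)}{t^{2/3}}\to\Big(\frac32\Big)^{5/3}\operatorname{as}(K),\qquad \Psi(t)\sim\frac r4\,t\log^2\frac1t. \tag{5}
$$
Corollary 1 follows from (5) and Theorem 1.

### 5.1. Approximating the region

**Proposition 1.** *For every convex body $K\subset\Omega$ and every $t>0$, the value of $\mathbf P$ is at most an absolute constant times $\Psi(t)$.*

*Proof.* For an interior point $y$ of $K$, let $M(y)=(K-y)\cap(y-K)$ be its centred Macbeath region. We need two standard properties:
$$
(1-r)M(y)\subset M(y')\subset(1+r)M(y)\quad\text{if }y'\in y+rM(y),\ 0<r<1, \tag{6}
$$
$$
v(y)\le18\,|M(y)|. \tag{7}
$$
For (6), write $y'=y+rw$ with $w\in M(y)$. The two inclusions follow from
$$
y'\pm(1-r)z=r(y+w)+(1-r)(y\pm z),\qquad y\pm\frac z{1+r}=\frac{(y'\pm z)+r(y-w)}{1+r}.
$$
For (7), use affine invariance to assume $y=0$ and $B\subset M(0)\subset\sqrt2B$. The polar body satisfies $K^\circ-K^\circ\supset M(0)^\circ\supset B/\sqrt2$. It therefore contains a disc of radius $1/\sqrt{18}$, with centre $\xi$ say. Then $\langle\xi,z\rangle+|z|/\sqrt{18}\le1$ on $K$, so $K\cap\{\langle\xi,z\rangle\ge0\}\subset\sqrt{18}B$. This proves (7).

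Choose a maximal family $y_1,\dots,y_N$ such that each $M_i=M(y_i)$ has area at least $t$ and the sets $y_i+M_i/10$ are disjoint. By (6) and (7), each of these sets contributes at least a constant times $t$ to the first integral in (2). Hence $Nt\lesssim\Psi(t)$.

By maximality and (6), the sets $y_i+M_i/4$ cover $\{y:|M(y)|\ge t\}$. If $y_i+M_i/2$ meets $y_l+M_l/2$, then $M_i/3\subset M_l\subset3M_i$. Comparing areas shows that for each $i$ this happens for boundedly many $l$.

Using John ellipses, choose affine images $\phi_i$ of one fixed smooth function so that $0\le\phi_i\le1$, $\phi_i=1$ on $y_i+M_i/4$, and $\phi_i=0$ outside $y_i+M_i/2$. Set
$$
g=1-\prod_i(1-\phi_i)=\sum_i\phi_i\prod_{l<i}(1-\phi_l).
$$
The norm $(2\pi)^{-2}\|\hat\phi\|_1$ is affine invariant and submultiplicative. In each summand only boundedly many factors matter. Therefore
$$
t\|\hat g\|_1\lesssim Nt\lesssim\Psi(t),\qquad\|\mathbf 1_K-g\|_1\le W(18t)\le18\,\Psi(t).
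$$

Put $g_j=\int_{Q_j}g$ and $b_k=\sum_jg_jx_{kj}$. Then $c(b)=(g_j)_j$, so $\|c-c(b)\|_1\le\|\mathbf 1_K-g\|_1$. Averaging over a pixel does not increase $|\hat g|$, so Poisson summation gives
$$
\Big|\sum_jg_je^{-i\pi\langle k,z_j\rangle}\Big|\le\sum_{l\in\mathbb Z^2}|\hat g(\pi k+2\pi ml)|.
$$
Expanding the cosines in exponentials, we get $\|b\|_1\lesssim\sum_{k\in\mathbb Z^2}|\hat g(\pi k)|\lesssim\|\hat g\|_1$. The last step uses $\hat g=(2\pi)^{-2}\hat g*\hat\chi_0$, where $\chi_0$ is a fixed smooth cutoff equal to one on $\Omega$. ∎

### 5.2. A least favourable perturbation

**Proposition 2.** *There is a constant $C_1=C_1(\mu)$ with the following property. Suppose that $K$ satisfies (3), that $0<t\le|K|/2$, and that every cap of area $t$ has height at least $C_1/m$. Then some $h\in[-1,1]^p$ satisfies*
$$
\max_k|\theta_k(h)|\le t,\qquad\|h\|_1\le p\,\Psi(t),\qquad\langle c,h\rangle\gtrsim\Psi(t).
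$$

We attach a test function to each frequency and integrate these functions over a suitable set. Lemma 1 controls their overlap in frequency, and Lemma 2 constructs them. Lemmas 3 and 4 control their overlap in space.

For $\xi\in\mathbb R^2$ define
$$
d_\xi(y)=\max_{z\in K}\langle\xi,z-y\rangle,\qquad C_\xi=\{y\in K:d_\xi(y)\le1\},\qquad a(\xi)=|C_\xi|.
$$
Let $\Xi=\{\xi:a(\xi)<|K|\}$. For $\xi\ne0$, let $y_\xi$ be the midpoint of the face $K\cap\{d_\xi=0\}$. Let $\|\cdot\|_\xi$ be the norm with unit ball $D_\xi=C_\xi-C_\xi$, and let $\|\cdot\|_\xi^*$ be its dual. Then $\|\xi\|^*_\xi=1$ for $\xi\in\Xi$. Put
$$
E_\xi=\{\eta:\|\eta-\xi\|_\xi^*\le1/8\},\qquad w_\xi(z)=(1+\|z-y_\xi\|_\xi)^{-3}.
$$
We have $|E_\xi|\asymp1/a(\xi)$ and $\int w_\xi\asymp a(\xi)$.

Contracting $K$ towards $y_\xi$ shows that $C_{\xi/r}-y_\xi\subset r(C_\xi-y_\xi)$ for $r\ge1$. Consequently,
$$
\|y-y_\xi\|_\xi\le\max\{1,d_\xi(y)\}\ \text{ on }K,\qquad r\mapsto r^{-2}a(\xi/r)\ \text{ is nonincreasing}. \tag{8}
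$$
Chord length is a concave function of depth. So the area of a cap is between one half and one times its height multiplied by its longest chord parallel to the base. It follows that
$$
a(\xi/r)\ge r\,a(\xi)/2\qquad\text{if }r\ge1\text{ and }\xi/r\in\Xi. \tag{9}
$$

**Lemma 1.**

*(a) If $\xi\in\Xi$ and $\eta\in E_\xi$, then $a(\eta/2)\ge a(\xi)$.*

*(b) For every $\eta$, we have $\int_\Xi a(\xi)\mathbf 1\{\eta\in E_\xi\}\,d\xi\lesssim1$.*

*(c) For $0<\tau<|K|$, we have $W(\tau)\lesssim\tau^2\,|\{a\ge\tau\}|$.*

*Proof.* Let $\eta\in E_\xi$. By (8), the function $\langle\eta,y_\xi-y\rangle$ differs from $d_\xi(y)$ on $K$ by at most $\frac18\max\{1,d_\xi(y)\}$. Its minimum over $K$ therefore lies in $[-\frac18,0]$, and
$$
d_\xi-\tfrac18\max\{1,d_\xi\}\le d_\eta\le d_\xi+\tfrac18\max\{1,d_\xi\}+\tfrac18\quad\text{on }K.
$$
Thus $d_\xi\le1$ implies $d_\eta\le5/4$, which proves (a). Also, $d_\eta\le5/4$ implies $d_\xi\le2$.

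Hence if $E_\xi$ meets $E_{\xi'}$, then $C_{\xi'}\subset C_{\xi/2}$, and the same holds with $\xi$ and $\xi'$ exchanged. This gives $a(\xi')\le4a(\xi)$ and $D_\xi\subset2D_{\xi'}$, so $\|\xi'-\xi\|^*_\xi\le3/8$. Fixing one $\xi$ with $\eta\in E_\xi$ now proves (b).

For (c), take a maximal family $\xi_1,\dots,\xi_N$ with $a(\xi_i)=\tau$ and disjoint sets $E_{\xi_i}$. By (a), $N\lesssim\tau|\{a\ge\tau\}|$. Every point of the wet part lies in a cap of area $\tau$, and hence in some $C_{\xi_i/2}$. So $W(\tau)\le4N\tau$. ∎

**Lemma 2.** *There are complex Schwartz functions $\psi_\xi$, depending measurably on $\xi\in\Xi$, such that*
$$
\int_K\psi_\xi=a(\xi),\qquad|\psi_\xi|\lesssim w_\xi,\qquad|\hat\psi_\xi|\lesssim a(\xi)\mathbf 1_{E_\xi}.
$$

*Proof.* The statement is affine invariant. Using the John ellipse, which depends continuously on $\xi$, assume that $y_\xi=0$ and $B\subset D_\xi\subset\sqrt2B$. Then $|\xi|\le1$, $a(\xi)\asymp1$ and $|K\cap\sqrt2B|\ge\pi/6$. By (8),
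$$
K\subset\Gamma_\xi:=\{y:|y|\le\sqrt2\,(1-\langle\xi,y\rangle)\}.
$$

Fix a real smooth function $\chi$ supported in $B/12$ and equal to one near the origin. Let $P_\xi$ be the self-adjoint Fourier multiplier with symbol $\chi(\cdot-\xi)$. Put $\psi=P_\xi(e^{-|z|^2}P_\xi\mathbf 1_K)$. The function $P_\xi\mathbf 1_K$ is uniformly bounded and $\xi+B/12\subset E_\xi$, so $\psi$ satisfies both required inequalities. Moreover,
$$
\int_K\psi=J:=\int e^{-|z|^2}|P_\xi\mathbf 1_K(z)|^2\,dz.
$$
It suffices to bound $J$ below by an absolute constant and take $\psi_\xi=a(\xi)\psi/J$.

Suppose that $J\to0$ along normalized pairs $(K_i,\xi_i)$. Pass to a subsequence with $\xi_i\to\xi$ and $\mathbf 1_{K_i}\to f$ in the weak-star topology of $L^\infty$. Then $f$ vanishes outside $\Gamma_\xi$, and $\int_{\sqrt2B}f\ge\pi/6$. The kernels of $P_{\xi_i}$ converge in $L^1$, so $P_{\xi_i}\mathbf 1_{K_i}\to P_\xi f$ pointwise. By Fatou's lemma $P_\xi f=0$. Thus the distribution $\hat f$ vanishes near $\xi$.

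Choose a Schwartz function $\phi$ that has no zeros in $\sqrt2B$ and whose transform is supported in a sufficiently small disc about the origin. Then $U=\widehat{f\phi}$ is continuous, is not identically zero, and vanishes on a disc about $\xi$.

If $|\zeta-\xi|\le1/\sqrt2$, then $\langle\zeta,y\rangle\le1$ on $\Gamma_\xi$. So for every $\eta$, the function $u\mapsto U(\eta+u\zeta)$ extends holomorphically to the upper half-plane and continuously to its boundary. By Schwarz reflection, it vanishes identically if it vanishes on an interval. One such direction $\zeta$ shows that $U$ vanishes on a strip. A second, independent direction shows that $U\equiv0$, a contradiction. ∎

The supports of the $\hat\psi_\xi$ overlap boundedly, but the functions themselves can accumulate near a corner. We measure for how many scales $K$ resembles a corner at $C_\xi$ by
$$
T(\xi)=\int_1^\infty\frac{a(\xi/r)}{r^2a(\xi)}\,\frac{dr}r\ \ge\ \frac12.
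$$

**Lemma 3.** *For every $z\in\mathbb R^2$ and $\tau>0$,*
$$
\tau\int_{\{\xi\in\Xi:\ \tau\le a(\xi)<2\tau\}}\frac{w_\xi(z)}{T(\xi)^2}\,d\xi\lesssim1.
$$

*Proof.* Translate and dilate so that $z=0$ and $\tau=1$. It is enough to treat one quadrant of frequencies. For $R\ge1$, let $S$ be the set of $\xi\in\Xi$ in this quadrant with $1\le a(\xi)<2$ and $\|y_\xi\|_\xi\le R$. We will show that
$$
|\{\xi\in S:T(\xi)\le\lambda\}|\lesssim R^2\lambda\qquad(\lambda\ge1). \tag{10}
$$
Summing over dyadic $R$ and $\lambda$ with weights $R^{-3}\lambda^{-2}$ then proves the lemma.

Write $[\xi,\eta]=|\det(\xi,\eta)|$. For $\xi\in S$ we have $|\langle\xi,y_\xi\rangle|\le R$, so
$$
\langle\xi,y\rangle\le R\ \text{ on }K,\qquad\langle\xi,y\rangle\ge-2R\ \text{ on }C_\xi. \tag{11}
$$
The cap $C_\xi$ has height $1/|\xi|$ and area at least one. It therefore contains a segment of length $|\xi|$ perpendicular to $\xi$.

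**Step 1.** Let $\zeta,\xi,\eta\in S$ have increasing arguments, and put $q=[\xi,\eta]$ and $q'=[\zeta,\xi]$. We claim that
$$
q,q'\ge4R\quad\Longrightarrow\quad[\zeta,\eta]\ge\frac{qq'}{4R}. \tag{12}
$$
Apply a linear map of determinant one to frequencies, and its inverse transpose to points, so that
$$
\xi=(0,-1),\qquad\eta=q(1,-e),\qquad\zeta=q'(-1,-e').
$$
Then $\omega:=e+e'=[\zeta,\eta]/(qq')>0$. By (11), the affine functions
$$
L_+(y)=ey_2+R/q-y_1,\qquad L_-(y)=y_1+e'y_2+R/q'
$$
are nonnegative on $K$. The cap $C_\xi$ contains a horizontal unit segment at a level $y_2\le2R$. Hence $1\le2R\omega+R/q+R/q'$. If $q,q'\ge4R$, this gives $\omega\ge1/(4R)$, which is (12).

**Step 2.** Put $H=20R\exp(32R\lambda)$. We claim that $q,q'>H$ forces $T(\xi)>\lambda$.

Keep the coordinates of Step 1. Two points of $C_\eta$ differ by $q(e,1)$, and $y_2\ge-R$ on $K$. So $C_\eta$ contains a point $y^+$ at level at least $H-R$. By (11), $L_+(y^+)\le3R/H$. Likewise, some $y^-\in C_\zeta$ at level at least $H-R$ has $L_-(y^-)\le3R/H$.

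The level of $y_\xi$ lies in $[-R,R]$. For $0\le u\le H/4$, both segments $[y_\xi,y^\pm]$ therefore meet the horizontal line at distance $u$ above $y_\xi$. At the respective intersection points, $L_\pm\le L_\pm(y_\xi)+3R/H$. On this line, $L_++L_-$ equals $L_+(y_\xi)+L_-(y_\xi)+\omega u$. So the chord of $K$ on the line has length at least
$$
\omega u-6R/H\ \ge\ u/(4R)-6R/H.
$$
Integrating up to $r=H/4\ge5R$ gives
$$
a(\xi/r)\ge\frac{r^2}{8R}-\frac{3R}2\ge\frac{r^2}{16R}.
$$
By (8), the bound $a(\xi/r)\ge r^2/(16R)$ then holds for all $1\le r\le H/4$. Thus $T(\xi)\ge\log(H/4)/(32R)>\lambda$.

**Step 3.** Let $S_+$ consist of those $\xi\in S$ for which no $\eta\in S$ of larger argument has $[\xi,\eta]>H$. Define $S_-$ in the same way with smaller arguments. By Step 2, the set in (10) lies in $S_+\cup S_-$. We bound $|S_+|$; the other set is treated identically.

Any two points of $S_+$ have $[\xi,\eta]\le H$. We may assume that $S_+$ spans the plane. Choose a pair whose determinant is at least half the supremum. By Cramer's rule, every point of $S_+$ has coordinates at most two in absolute value in this basis. After a linear map of determinant one, $S_+$ therefore lies in $3\sqrt H\,B$. This map preserves areas and (12). Split the image of the quadrant into two sectors of angle at most $\pi/2$.

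Consider three points of $S_+$ in one sector and one annulus $r\le|\xi|<2r$, with successive angular gaps $\alpha,\alpha'$. If both gaps exceeded $128R/r^2$, then (12) would apply and give
$$
4r^2(\alpha+\alpha')\ge\frac{(r^2\alpha/2)(r^2\alpha'/2)}{4R}.
$$
This says $1/\alpha+1/\alpha'\ge r^2/(64R)$, a contradiction. Hence all the arguments in this part of $S_+$ lie within $128R/r^2$ of their infimum or their supremum. Its area is therefore $O(R)$.

Summing over dyadic annuli and adding the unit disc gives $|S_+|\lesssim R\log H\lesssim R^2\lambda$. This proves (10). ∎

We now discard the frequencies at which $T$ is too large. The next lemma shows that enough remain.

**Lemma 4.** *For $0<t\le|K|/2$, let*
$$
G=\{\xi\in\Xi:\ a(\xi)\ge t,\ \ T(\xi)\le30\,(a(\xi)/t)^{1/4}\}.
$$
*Then $\sup_z\,t\int_Gw_\xi(z)\,d\xi\lesssim1$ and $t\int_Ga(\xi)\,d\xi\gtrsim\Psi(t)$.*

*Proof.* On the part of $G$ where $2^it\le a<2^{i+1}t$, we have $T^2\lesssim2^{i/2}$. By Lemma 3, this part contributes $O(2^{-i/2})$ to the first quantity. Summing over $i\ge0$ proves the first bound.

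For the second bound, use polar coordinates. On a given ray choose $\xi_0$ with $a(\xi_0)=t$, and put
$$
q(r)=r^{-2}a(\xi_0/r),\qquad I(r)=\int_r^\infty q(u)\,\frac{du}u.
$$
The ray contributes $|\xi_0|^2I(1)$ to $\int_{\{a\ge t\}}a$, and $T(\xi_0/r)=I(r)/q(r)$.

Let $r_1$ be the least $r$ with $a(\xi_0/r)=|K|$. Since $q$ is nonincreasing and $t\le|K|/2$, we have $r_1\ge\sqrt2$. Also $I(r_1)=q(r_1)/2$, while $\int_1^{r_1}q\,dr/r\ge q(r_1)\log\sqrt2$. Hence $\int_1^{r_1}q\,dr/r\ge I(1)/3$.

If $1\le r<r_1$ and $\xi_0/r\notin G$, then (9) gives
$$
q(r)=\frac{I(r)}{T(\xi_0/r)}\le\frac{I(1)}{30}\Big(\frac2r\Big)^{1/4}.
$$
These values of $r$ contribute at most $I(1)/6$. So $G$ retains at least one sixth of the contribution of every ray. By Lemma 1(c),
$$
\int_Ga\ \ge\ \frac16\int_{\{a\ge t\}}a\ \ge\ \frac16\int_t^{|K|}|\{a\ge\tau\}|\,d\tau\ \gtrsim\ \int_t^{|K|}\frac{W(\tau)}{\tau^2}\,d\tau\ \ge\ \frac{\Psi(t)}{2t}.
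$$
The last inequality holds because $W(\tau)=|K|$ for $\tau\ge|K|/2$. ∎

**Proof of Proposition 2.** Put $f=t\operatorname{Re}\int_G\psi_\xi\,d\xi$ and $V=t\int_Ga$. Lemmas 1(b), 2 and 4 give
$$
\int_Kf=V\gtrsim\Psi(t),\qquad\|f\|_1\lesssim V,\qquad\|f\|_\infty\lesssim1,\qquad\|\hat f\|_\infty\lesssim t.
$$
It remains to transfer $f$ to the pixels.

Let $\delta\ge C_1/m$ be the least height of a cap of area $t$. Then $\{a\ge t\}\subset\delta^{-1}B$. By Lemma 1(a), $\hat f$ is supported in $2\delta^{-1}B$. Also $f(z)=O(|z|^{-3})$ at infinity. We may thus apply Poisson summation on the infinite lattice $\mathcal Z$ extending the pixel centres. For large $C_1$, at most one translate of $\hat f$ contributes at each frequency, so
$$
\sup_\eta\Big|p^{-1}\sum_{z\in\mathcal Z}f(z)e^{-i\langle\eta,z\rangle}\Big|\lesssim t. \tag{13}
$$

Next, $f=f*\phi_\delta$, where $\phi_\delta=\delta^{-2}\phi(\cdot/\delta)$ and $\phi$ is a fixed Schwartz function with $\hat\phi=1$ on $2B$. Uniformly in $y$, we have $p^{-1}\sum_j\sup_{z\in Q_j}|\nabla\phi_\delta(z-y)|\lesssim1/\delta$. Therefore
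$$
p^{-1}\sum_j\sup_{z\in Q_j}|f(z)-f(z_j)|\lesssim\frac V{m\delta}\le\frac V{C_1}. \tag{14}
$$

Let $D=\frac\mu4(K-K)$ and $\chi_K=|D|^{-1}\mathbf 1_{K+3D}*\mathbf 1_D$. This function takes values in $[0,1]$, equals one on $K+2D$, and vanishes outside $\Omega$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|\hat\chi_K\|_1\lesssim1$. Since $K-K\supset\delta B$, for large $C_1$ we have $\chi_K(z_j)=1$ whenever $Q_j$ meets $K$.

Set $h'_j=\chi_K(z_j)f(z_j)$, so that $\|h'\|_\infty\lesssim1$. Fourier inversion of $\chi_K$ and (13) give $\max_k|\theta_k(h')|\lesssim t$. For large $C_1$, (14) gives $\langle c,h'\rangle\ge V/2$ and $\|h'\|_1\lesssim pV$. Take $h$ to be a sufficiently small constant times $(\Psi(t)/V)h'$. ∎

### 5.3. Proof of Theorem 1

**Part 1. (Upper Bound)** For any $b\ne0$, the estimator (4) has mean $\langle c(b),\beta\rangle$. Since $\sum_k\theta_k(\beta)^2=\|\beta\|_2^2/p\le s/p$,
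$$
\mathbf E(\hat\gamma-\gamma)^2\le\|c-c(b)\|_1^2+t^2\|b\|_1^2+\frac{s\,\|b\|_1\|b\|_\infty}{pn}. \tag{15}
$$
This also holds for $b=0$.

Let $b$ solve $\mathbf P$, with value $\rho$. Comparison with $b=0$ gives $\rho\le|K|$. Thus $\|c(b)\|_1\le2|K|$, and $|b_k|=|\langle c(b),x_k\rangle|\le4|K|$. As $\|b\|_1\le\rho/t$, the right side of (15) is at most
$$
\Big(\rho+\frac{2s|K|}{p\,\sigma\sqrt n}\Big)^2.
$$
Proposition 1 gives $\rho\lesssim\Psi(t)$. The estimator $\hat\gamma=0$ has error at most $s/p$.

**Part 2. (Sparse Binary Images)** Let $\Delta=\min\{s/(4p),\Psi(t)\}$. We construct $\tilde h\in\{0,\pm1\}^p$ with
$$
\|\tilde h\|_0\le s,\qquad\max_k|\theta_k(\tilde h)|\le2t,\qquad\langle c,\tilde h\rangle\gtrsim\Delta. \tag{16}
$$
Caps of area $t$ have height at least $t/\sqrt2\ge\sqrt{C_0/2}/m$. So Proposition 2 applies for large $C_0$. Multiplying its vector by $\Delta/\Psi(t)$, we obtain $h\in[-1,1]^p$ with $\|h\|_1\le p\Delta$, $\max_k|\theta_k(h)|\le t$ and $\langle c,h\rangle\ge c_1\Delta$, where $c_1=c_1(\mu)>0$.

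Suppose first that $p\Delta\ge16/c_1^2$. Independently for each $j$, let $\tilde h_j=\operatorname{sign}(h_j)$ with probability $|h_j|$, and let $\tilde h_j=0$ otherwise. By Markov's inequality, $\|\tilde h\|_0>s$ has probability at most $1/4$. The variance of $\langle c,\tilde h\rangle$ is at most $\Delta/p$. By Chebyshev's inequality, $\langle c,\tilde h\rangle<c_1\Delta/2$ has probability at most $1/4$.

Each $\theta_k(\tilde h-h)$ is a sum of independent centred variables bounded by $2/p$, with total variance at most $4\Delta/p$. Since $\Delta,t\le\Psi(t)$, Bernstein's inequality gives
$$
\mathbf P\Big(\max_k|\theta_k(\tilde h-h)|>t\Big)\le2p\exp\Big(-\frac{pt^2}{10\,\Psi(t)}\Big).
$$
By (5), $pt^2/\Psi(t)\gtrsim pt^{4/3}\ge C_0^{2/3}p^{1/3}$. For large $C_0$ this probability is also at most $1/4$. Some realization therefore satisfies (16).

Suppose instead that $p\Delta<16/c_1^2$. The inradius of $K$ is at least $t/(3\sqrt2)$, so for large $C_0$ some pixel lies inside $K$. Its indicator vector satisfies (16).

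**Part 3. (Lower Bound)** Let $\beta^+$ and $\beta^-$ be the positive and negative parts of $\tilde h$. Both are binary images in $\mathcal B_s$. Under any sequential design, the chain rule bounds the Kullback–Leibler divergence between the two laws of the data by $n(2t)^2/(2\sigma^2)=2$. Every test between them thus has maximal error probability at least $e^{-2}/4$ (Tsybakov, 2009, Theorem 2.2). The two values of $\gamma$ differ by $\langle c,\tilde h\rangle$, so
$$
\mathcal R^2\ge\frac{e^{-2}}{16}\langle c,\tilde h\rangle^2\gtrsim\Delta^2.\qquad∎
$$

### 5.4. Proof of Theorem 2

Here and in the Appendix, constants may depend on $K$ and $\sigma$. Let $\Lambda_0=\{0\}$ and $\Lambda_i=\{l<m:2^{i-1}\le l<2^i\}$ for $i\ge1$. Define the hyperbolic cross $\mathcal H_J=\bigcup_{i+i'\le J}\Lambda_i\times\Lambda_{i'}$, and let $b^J=b^\circ\mathbf 1_{\mathcal H_J}$. The Appendix shows that for some $A=A(K)>0$,
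$$
\|b^\circ\|_1\sim A\log^2m,\qquad\|b^J\|_1\le\tfrac A2(J\log2)^2+O(J),\qquad\|c-c(b^J)\|_1=O(J^32^{-J}), \tag{17}
$$
with equality in the middle relation when $2^J\le m$. Put $L_n=\frac A8\log^2n$, so that $L_n\sim\kappa_n\|b^\circ\|_1$.

**Part 1. (Upper Bounds)** Take $2^J\asymp\sqrt n\log^3n$. By (15) and (17), the estimator (4) with $b=b^J$ has error at most $(1+o(1))tL_n$.

Under the $c$-optimal design, use (4) with $b=b^\circ$ and omit the terms with $k_i\notin\mathcal H_J$. The bias is $O(n^{-1/2})$. The variance is at most
$$
t^2\|b^\circ\|_1\|b^J\|_1+O(\|b^\circ\|_1/n)\le(1+o(1))\,t^2L_n^2/\kappa_n.
$$

**Part 2. (Lower Bounds)** Take $2^J\asymp\sqrt n/\log^3n$ and $h=\sum_{k\in\mathcal H_J}\operatorname{sign}(b_k^\circ)x_k$. Then $\langle c,h\rangle=\|b^J\|_1\sim L_n$, and $\|h\|_\infty=O(J2^J)=O(\sqrt n/\log^2n)$. For large $n$, the images $\frac12\mathbf 1+uh$ with $|u|\le\log n/\sqrt n$ all lie in $\mathcal B_p$.

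Since $|\theta_k(h)|\le\mathbf 1_{\mathcal H_J}(k)$, the Fisher information for $u$ is at most $I=t^{-2}$ under every sequential design. Under the $c$-optimal design it is $I=t^{-2}\|b^J\|_1/\|b^\circ\|_1\sim\kappa_nt^{-2}$. The van Trees inequality (Gill and Levit, 1995), with a squared cosine prior, bounds the maximal mean squared error for $\gamma$ below by
$$
\frac{\langle c,h\rangle^2}{I+\pi^2n/\log^2n}.
$$
Because $\kappa_n$ is bounded away from zero, this is asymptotic to $L_n^2/I$. It matches Part 1 in both cases. ∎

## 6. Appendix

We verify (17). Write $K=[u_1,u_1']\times[u_2,u_2']$. Then $b^\circ_k=B_1(k_1)B_2(k_2)$, where $B_r(0)=u'_r-u_r$ and
$$
B_r(l)=\sqrt2\,\frac{\sin(\pi lu_r')-\sin(\pi lu_r)}{2m\sin(\pi l/(2m))},\qquad1\le l<m.
$$
The absolute value of the numerator is a fixed periodic sequence. It is not identically zero, because the indicator of $[u_r,u_r']$ is not constant on $[0,1]$. The denominator is $\pi l(1+O(l^2/m^2))$. Hence there is $A_r>0$ such that every nonempty block satisfies
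$$
\sum_{l\in\Lambda_i}|B_r(l)|\le A_r\log2+O(2^{-i}+2^i/m),
$$
with equality when $2^i\le m$. The error terms have a bounded sum over the nonempty blocks. This gives the first two relations in (17), with $A=A_1A_2$.

On $\Lambda_i$, the reciprocal of the denominator is decreasing and is $O(2^{-i})$. Summation by parts gives
$$
\Big|\sum_{l\in\Lambda_i}B_r(l)\varphi_l(z)\Big|\lesssim2^{-i}\sum_{u\in\{\pm u_r,\pm u_r'\}}\min\Big\{2^i,\frac1{\operatorname{dist}(z-u,2\mathbb Z)}\Big\}.
$$
The average of the right side over the $m$ grid points is $O((i+1)2^{-i})$. Therefore
$$
\|c-c(b^J)\|_1\lesssim\sum_{i+i'>J}(i+1)(i'+1)2^{-i-i'}=O(J^32^{-J}).
$$
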